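# The Value of Delay Awareness in Rate Allocation over Heterogeneous Wireless Interfaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Discounted Rate Utility Maximization (DRUM), each flow expresses its delay tolerance through a discount factor, and a scheduler uses these factors to divide a metered cellular link and an intermittent secondary link. We ask how much is lost, in the worst case, by a scheduler that is never told the discount factors. Let μ bound the mean secondary capacity, in units of the cellular capacity. For logarithmic utilities in steady state, we find the minimax loss exactly, for every μ and every cellular price. With free cellular service it is a factor of 1 + ln(1 + μ) in rate. A fixed-share rule attains the minimax value for any number of flows, and even perfect prediction of the capacity cannot improve on it. If the discount factors are confined to a fixed closed interval of positive length in [0, 1), however narrow, the factor is still unbounded, and its order is √(ln μ / ln ln μ). Finally, for α-fair utilities with equal weights, free cellular service and unrestricted discount factors, the factor has order μ^(1−α) for 0 < α < 1 and μ^(1−1/α) for α > 1.**

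## I. Introduction

A mobile device usually has a cellular interface that is reliable but metered, and secondary interfaces, such as WiFi, that are free but intermittent. Its applications differ in how long they can wait for good connectivity. ElAzzouni, Ekici and Shroff [1] model this situation using the DRUM framework of Eryilmaz and Koprulu [2]. Flow $i$ values an exponentially weighted average of its past rates, and the discount factor $\beta_i$ of this average represents its delay tolerance. In the simulations of [1], tolerant flows absorb bursts of secondary capacity while sensitive flows receive steadier service. To act in this way, the scheduler must obtain a discount factor from every application. This leads to our question: **How much is it worth to know the discount factors?**

Earlier schedulers fall into two groups. The first provides **undifferentiated service**. For example, [3] solves a static utility maximization problem with link costs in each slot, and [4] selects networks predictively without distinguishing between flows. The second provides **delay-aware service**. The system in [5] plans transmissions from per-application preferences, and [6] studies how myopic and farsighted users share a fluctuating network. In [1], a predictive algorithm is shown to approach the offline optimum as its prediction window grows. That algorithm needs all the discount factors, and for a fixed window its guarantee becomes vacuous as the largest one approaches 1. To our knowledge, the worst-case gap between the two kinds of service has not been determined.

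The difficulty is that capacity can fluctuate on many time scales at once, and each scale may suit a different flow. The obvious bound for equal sharing among $N$ flows is therefore a factor of $N$. Our contributions are as follows:

1) For logarithmic utilities, we find the exact worst-case gain of the offline optimum over the best scheduler that does not know the discount factors (Theorem 1). It depends only on the mean capacity bound $\mu$ and the cellular price. The converse covers randomized schedulers that know the entire future.

2) For logarithmic utilities and any fixed range $0\le\beta_{\min}<\beta_{\max}<1$ of discount factors, we show that the gain is $\Theta(\sqrt{\ln\mu/\ln\ln\mu})$ (Theorem 2).

3) With equal weights, free cellular service and unrestricted discount factors, we determine the order of the gain for every other $\alpha$-fair utility with $0<\alpha<\infty$. It is polynomial in $\mu$ (Theorem 3).

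The closest worst-case results concern online Nash welfare with additive valuations. There, equal sharing can lose a factor $\Omega(N)$, and an algorithm given accurate predictions of each agent's total value is $O(\log N)$-competitive [7]. Without predictions, [8] obtains ratios polylogarithmic in parameters that measure the disparity between agents. Those algorithms observe the valuations. Here the preferences are hidden and are not additive over slots. The upper bound in Theorem 1 shares with [7], [8] the use of the AM–GM inequality and a telescoping sum of logarithms. Our sum runs over discount factors instead of time, which removes the dependence on $N$ and yields the exact value.

## II. System Model

*A. Channel Model:* As in [1], there are $N$ backlogged flows. In slot $t$, flow $i$ receives rate $x_i[t]\ge0$ on the secondary interface and $y_i[t]\ge0$ on the cellular interface. We write $u_i=x_i+y_i$. The secondary capacity $c[t]\ge 0$ is arbitrary. The cellular capacity is 1, and its unit price is $p_c\ge0$.

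We work in steady state: capacities and allocations repeat with an arbitrary period $T$, and $\langle v\rangle$ denotes the average of a sequence $v$ over one period.

*B. Flow Utility:* Flow $i$ has a discount factor $\beta_i\in[0,1)$ and a weight $w_i>0$, with $\sum_iw_i=1$.

**Definition 1.** *(Discounted Rate [2]): The steady-state $\beta$-discounted rate of a sequence $u$ is*

$$K_\beta u[t]=(1-\beta)\sum_{k\ge0}\beta^k u[t-k].\tag{1}$$

The operator $K_\beta$ preserves constants and averages. We abbreviate $K_{\beta_i}$ to $K_i$. Until Section VII the utility is $U(r)=\ln r$, the proportionally fair member of the $\alpha$-fair family [9].

## III. Problem Formulation

The offline problem is to maximize the reward per slot:

$$\textbf{P1}:\quad\max\ \sum_{i=1}^N\Big(w_i\langle\ln K_iu_i\rangle-p_c\langle y_i\rangle\Big)\quad\text{subject to}\quad\sum_ix_i[t]\le c[t],\ \ \sum_iy_i[t]\le1.\tag{2}$$

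We denote an optimal solution by OPT.

The finite-horizon problem in [1] uses instead the rate $R[t]=\sum_{\tau=1}^t\beta^{t-\tau}u[\tau]\big/\sum_{\tau=1}^t\beta^{t-\tau}$. The difference is a boundary term. Extending $u[1],\dots,u[T]$ periodically gives $K_\beta u[t]=(1-\beta^t)R[t]+\beta^tK_\beta u[0]$, and hence

$$\sum_{t\ge1}\ln(1-\beta^t)\ \le\ \sum_{t=1}^T\ln\frac{K_\beta u[t]}{R[t]}\ \le\ \frac{\beta}{1-\beta}\cdot\frac{\max u}{\min u}.\tag{3}$$

For fixed flows and bounded capacities, the bounds in Theorems 1 and 2 therefore carry over to the per-slot reward of [1] as $T\to\infty$. Indeed, the scheduler used in our upper bounds has bounded $\max u/\min u$. Our lower bounds hold for every multiple of the stated period, and their comparison allocations can be mixed with an arbitrarily small amount of equal sharing.

## IV. Blind Rate Allocation

*A. Blind Schedulers:* A scheduler is *blind* if its allocation does not depend on $(\beta_1,\dots,\beta_N)$. It may be randomized, and it may use all other data, including the whole sequence $c$.

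*B. Fixed Sharing (FS):* For $b\in(0,1]$, the scheduler FS($b$) sets

$$x_i[t]=w_ic[t],\qquad y_i[t]=w_ib.\tag{4}$$

It is blind, keeps no state, and uses no prediction.

## V. Gain for Arbitrary Discount Factors

**Definition 2.** *(Awareness Gain): For $\mu>0$ and $B\subseteq[0,1)$, let*

$$\Gamma(\mu,B)=\inf_{\text{blind ALG}}\ \sup\ \exp\big(\text{Reward(OPT)}-\mathbb E\,\text{Reward(ALG)}\big),\tag{5}$$

*where the supremum is over all $N$, $T$, weights, discount factors in $B$, and capacities with $\langle c\rangle\le\mu$.*

Thus $\Gamma$ is the factor by which the rates of the best blind scheduler would have to be multiplied, free of charge, to match OPT.

**Theorem 1.** *For logarithmic utilities, every $\mu>0$ and every $p_c\ge0$,*

$$\Gamma(\mu,[0,1))=\min_{0<b\le1}\ \max_{0\le y\le1}\Phi(b,y),\qquad\Phi(b,y)=\Big(\ln\Big(1+\frac\mu b\Big)+\frac yb\Big)e^{p_c(b-y)}.\tag{6}$$

*The infimum in (5) is attained by FS($b$) for a minimizing $b$. If $p_c=0$, the value is $1+\ln(1+\mu)$.*

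We note three consequences. First, the gain is moderate however many flows there are. With $p_c=0$, it is about 2.25 at $\mu=2.5$ and about 5.62 at $\mu=100$. Second, prediction has no worst-case value to a blind scheduler, since FS uses none. Third, the gain is $(1+o(1))\ln\mu$ as $\mu\to\infty$ at every fixed price. To see this, take $y=0$ for the lower bound and $b=(\ln\mu)^{-1/2}$ for the upper bound.

The proof uses four lemmas. The first rests on a classical factorization of the geometric distribution, whose exponential analogue appears in [10].

**Lemma 1.** *If $f$ is concave, $v\ge 0$ and $\beta\le\beta'$, then $\langle f(K_\beta v)\rangle\le\langle f(K_{\beta'}v)\rangle$.*

*Proof.* Assume $\beta<\beta'$, and let $\kappa=\frac{\beta(1-\beta')}{\beta'(1-\beta)}\in[0,1]$. The generating function of $K_\beta$ is $\frac{1-\beta}{1-\beta z}$, from which

$$K_{\beta'}=\big(\kappa\,\mathrm{Id}+(1-\kappa)K_{\beta'}\big)K_\beta.$$

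The first factor is a convex combination of time shifts, so Jensen's inequality gives the claim. □

**Lemma 2.** *For every feasible allocation and every $b>0$,*

$$\sum_{i=1}^N\Big\langle\frac{K_ix_i}{b+K_ic}\Big\rangle\le\ln\Big(1+\frac{\langle c\rangle}b\Big).\tag{7}$$

*Proof.* Order the flows so that $\beta_1\le\dots\le\beta_N$. Let $X_i=x_1+\dots+x_i\le c$, with $X_0=0$ and $\beta_0=0$. By concavity of the logarithm and then Lemma 1,

$$\begin{aligned}\Big\langle\frac{K_ix_i}{b+K_ic}\Big\rangle\le\Big\langle\frac{K_ix_i}{b+K_iX_i}\Big\rangle&\le\langle\ln(b+K_iX_i)\rangle-\langle\ln(b+K_iX_{i-1})\rangle\\&\le\langle\ln(b+K_iX_i)\rangle-\langle\ln(b+K_{i-1}X_{i-1})\rangle.\end{aligned}$$

The sum telescopes to $\langle\ln(b+K_NX_N)\rangle-\ln b$. Jensen's inequality completes the proof. □

The next lemma is a standard symmetrization. It reduces every blind scheduler to equal sharing.

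**Lemma 3.** *Fix $c$, $N$ equally weighted flows, a concave $U$, and a blind scheduler with expected total rate $\bar s=\mathbb E\sum_iu_i$. Let classes $j$ have discount factors $\beta^{(j)}$ and integer sizes $N\omega_j$, with $\sum_j\omega_j=1$. For some assignment of the flows to these classes,*

$$\frac1N\sum_i\mathbb E\langle U(K_iu_i)\rangle\le\sum_j\omega_j\big\langle U(K_{\beta^{(j)}}\bar s/N)\big\rangle.\tag{8}$$

*Proof.* Choose the assignment uniformly at random. The allocation is independent of it, so the left side has mean $\sum_j\omega_j\frac1N\sum_i\mathbb E\langle U(K_{\beta^{(j)}}u_i)\rangle$. Now apply Jensen's inequality. □

A *spike train* of period $q$ and mean $\delta$ equals $\delta q$ at multiples of $q$ and zero elsewhere. It looks constant to a flow whose memory is much longer than $q$. It is almost worthless to a flow whose memory is much shorter.

**Lemma 4.** *If $v$ is such a train and $\beta=1-1/L$, then $\langle\sqrt{K_\beta v}\rangle\le2\sqrt{\delta L/q}$. If $\beta>0$, then also $\delta\beta^q\le K_\beta v\le\delta\beta^{-q}$.*

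*Proof.* Subadditivity of the square root gives

$$\langle\sqrt{K_\beta v}\rangle\le\frac1q\sqrt{\delta q/L}\,\sum_{k\ge0}\beta^{k/2},$$

and the last sum is at most $2L$. For the second claim, $K_\beta v$ has mean $\delta$, and any two of its values have ratio at least $\beta^q$. □

*Proof of Theorem 1.* For the upper bound, let $(u_i)$ be optimal and let $y=\sum_i\langle y_i\rangle\in[0,1]$. Jensen's inequality and Lemma 2 give

$$\begin{aligned}\text{Reward(OPT)}-\text{Reward(FS}(b))&=\sum_iw_i\Big\langle\ln\frac{K_iu_i}{w_i(b+K_ic)}\Big\rangle+p_c(b-y)\\&\le\ln\sum_i\Big\langle\frac{K_ix_i+K_iy_i}{b+K_ic}\Big\rangle+p_c(b-y)\ \le\ \ln\Phi(b,y).\end{aligned}$$

The minimum in (6) exists because $\max_y\Phi(b,y)$ is continuous in $b>0$ and diverges as $b\to0$.

For the lower bound, fix $\epsilon\in(0,1)$ and large integers $n,N,M$. Put $\delta=\mu/n$ and $c=c_1+\dots+c_n$, where $c_k$ is a spike train of period $M^{2k}$ and mean $\delta$. Take $N$ equally weighted flows, and define the classes

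$$\beta^{(0)}=0,\qquad\beta^{(j)}=1-M^{-(2j+1)},\quad j=1,\dots,n.$$

Fix a blind scheduler. Let $b_0\in[0,1]$ be its expected average cellular rate on this input, and put $b=b_0+\epsilon$. This number does not depend on the class sizes, which we choose below.

For class $j$ we have $K_{\beta^{(j)}}\bar s\le v+\xi$, where $\xi=\sum_{k>j}K_{\beta^{(j)}}c_k$ and $v\ge0$ has mean $b_0+j\delta$. Since $\ln(1+z)\le\sqrt z$, we have $\ln(v+\xi)\le\ln(v+\epsilon)+\sqrt{\xi/\epsilon}$. By Jensen's inequality and Lemma 4,

$$\langle\ln K_{\beta^{(j)}}\bar s\rangle\le\ln(b+j\delta)+2n\sqrt{\delta/(\epsilon M)}.\tag{9}$$

We compare with the following allocation. Class 0 shares a constant cellular rate $y\in[\epsilon,1]$ equally, and class $j\ge1$ shares $c_j$ equally. Lemma 4 gives $K_{\beta^{(j)}}c_j\ge\delta(1-1/M)$. Set $\zeta_0=y/b$ and $\zeta_j=\delta/(b+j\delta)$ for $j\ge1$. For the assignment given by Lemma 3,

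$$\text{Reward(OPT)}-\mathbb E\,\text{Reward(ALG)}\ge\sum_{j=0}^n\omega_j\ln\frac{\zeta_j}{\omega_j}+p_c(b-y)-p_c\epsilon-o(1),\tag{10}$$

where the error vanishes as $M\to\infty$, uniformly over schedulers, $y$ and class sizes.

The sum in (10) equals $\ln\sum_j\zeta_j$ when $\omega_j$ is proportional to $\zeta_j$. For fixed $\epsilon$ and $n$, the $\zeta_j$ lie in a compact subset of $(0,\infty)$. Rounding these fractions to multiples of $1/N$ therefore costs $o(1)$ as $N\to\infty$, uniformly in $(b,y)$. Comparison with an integral gives $\sum_{j\ge1}\zeta_j\ge\ln(1+\mu/b)-\delta/\epsilon$. Letting $M$, $N$ and then $n$ tend to infinity, we obtain

$$\ln\Gamma(\mu,[0,1))\ge\min_{\epsilon\le b\le1+\epsilon}\ \max_{\epsilon\le y\le1}\ln\Phi(b,y)-p_c\epsilon.$$

Raising any $y\in[0,\epsilon]$ to $\epsilon$ lowers $\ln\Phi$ by at most $p_c\epsilon$. Letting $\epsilon\to0$ and using continuity in $b$ proves (6). For $p_c=0$, the optimizers are $b=y=1$. □

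## VI. Gain for a Fixed Range of Discount Factors

The construction above uses very tall spikes and widely separated time scales. One might expect the gain to stay bounded if all discount factors lie in, say, $[0.90,0.91]$. This is not the case.

**Theorem 2.** *Fix $p_c\ge0$ and $B=[\beta_{\min},\beta_{\max}]$ with $0\le\beta_{\min}<\beta_{\max}<1$. For logarithmic utilities, as $\mu\to\infty$,*

$$\Gamma(\mu,B)=\Theta\left(\sqrt{\frac{\ln\mu}{\ln\ln\mu}}\right),\tag{11}$$

*with constants depending only on $B$ and $p_c$. FS(1) achieves this order. The same holds if $\mu$ bounds the peak capacity instead of the mean.*

The gain comes from a sequence of rapidly shrinking bursts followed by an outage. During the outage, flows with slightly different discount factors owe their rates to different bursts. Separating $n$ flows in this way takes about $n^2$ slots. Many flows gain little while the bursts are still arriving, so the outage must be about $\ln n$ times longer than the bursts. This accounts for the relation $\ln\mu\asymp n^2\ln n$. Most of the proof shows that no other capacity pattern does better.

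The cellular cost per slot lies in $[0,p_c]$, so it changes all ratios by at most a factor $e^{p_c}$. We therefore take $p_c=0$. Put

$$s=1+c,\qquad h=\ln(1+\mu),\qquad a_i=-\ln\beta_i,\qquad a_0=-\ln\beta_{\max}.$$

Throughout, $h$ is large, and constants depend only on $B$. For $t\le\tau$, define

$$P_\tau^a(t)=\frac{s[t]e^{at}}{\sum_{t'\le\tau}s[t']e^{at'}},\qquad m^a[\tau]=\sum_{t\le\tau}(\tau-t)P_\tau^a(t),\qquad\eta^a[t]=P_t^a(t).$$

The distribution $P^a_\tau$ records which past slots make up the discounted capacity at time $\tau$, and $m^a[\tau]$ is their mean age. For $a=\infty$, it is the point mass at $\tau$.

Fix an optimal allocation, and let

$$\theta_i[\tau]=\frac{K_iu_i[\tau]}{K_is[\tau]}=\sum_{t\le\tau}P_\tau^{a_i}(t)\frac{u_i[t]}{s[t]}.$$

Since $\sum_iu_i\le s$, any set $J$ of flows with $a_i\in[a',a'']$ satisfies

$$S_J[\tau]:=\sum_{i\in J}\theta_i[\tau]\le\sum_{t\le\tau}\ \sup_{a'\le a\le a''}P_\tau^a(t).\tag{12}$$

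Write $\mathrm{GM}(v)=\exp\langle\ln v\rangle$. The AM–GM inequality and superadditivity of the geometric mean give, for any partition of the flows into sets $J$,

$$e^{\text{Reward(OPT)}-\text{Reward(FS(1))}}=\prod_i\Big(\frac{\mathrm{GM}(\theta_i)}{w_i}\Big)^{w_i}\le\sum_i\mathrm{GM}(\theta_i)\le\sum_J\mathrm{GM}(S_J).\tag{13}$$

The right side of (12) is the Shtarkov sum [11] of an exponential family. Part (c) below is a form of the familiar bound on such sums by the integrated square root of the Fisher information [12].

**Lemma 5.** *Let $a_0\le a'\le a''<\infty$.*

*(a) The age $m^a[\tau]$ is nonincreasing in $a$, and $m^a[\tau]\le m^a[\tau-1]+1$. Also $\int_{a_0}^\infty\langle m^a\rangle\,da\le2h$.*

*(b) For $a\le a''$ we have $P_\tau^a(t)\le\eta^{a''}[t]$. The average over $t$ of $\eta^a[t]\,(m^a[t-1]+1)$ equals 1.*

*(c) Let $I\subseteq(-\infty,\tau]$ be an interval of slots. Let $\sigma_I(a)$ be the standard deviation of $P_\tau^a$ conditioned on $I$, which does not depend on $\tau$. Then*

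$$\sum_{t\in I}\sup_{a'\le a\le a''}P_\tau^a(t)\le3+\int_{a'}^{a''}P_\tau^a(I)\,\sigma_I(a)\,da.\tag{14}$$

*Moreover, $\int_{a'}^{a''}\sigma_I^2\,da$ is at most $|I|$ if $I$ is finite, and at most $m^{a'}[\tau]$ if $I=(-\infty,\tau]$.*

*(d) If $A\ge a_0$ and $D=\lceil h/A\rceil$, the average over $\tau$ of $\sum_{t<\tau-D}\sup_{a\ge A}P_\tau^a(t)$ is $O(1)$.*

*Proof.* Let $Q^a$ be the conditional distribution on $I$, with mean $\bar t_I(a)$. Differentiation gives

$$\partial_aQ^a(t)=(t-\bar t_I)Q^a(t),\qquad\partial_a\bar t_I=\sigma_I^2.$$

This proves the monotonicity in (a) and both variance bounds in (c).

Conditioning on the latest slot gives $m^a[t]=(1-\eta^a[t])(m^a[t-1]+1)$. This proves the increment bound in (a). Averaging it over a period proves the identity in (b). The inequality in (b) holds because $P^a_\tau(t)\le\eta^a[t]$ and $\eta^a[t]$ increases with $a$.

Next, let $\psi(a)$ be the average over $\tau$ of $\ln\sum_{k\ge0}e^{-ak}s[\tau-k]$. Then $\psi\ge0$ and $\psi'=-\langle m^a\rangle$. Jensen's inequality gives $\psi(a_0)\le h-\ln(1-e^{-a_0})\le2h$, which completes (a).

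For (14), write $P_\tau^a(t)=P_\tau^a(I)Q^a(t)$, so that

$$\sum_{t\in I}|\partial_aP_\tau^a(t)|\le|\partial_aP_\tau^a(I)|+P_\tau^a(I)\sigma_I(a).$$

The function $a\mapsto P_\tau^a(I)$ is a difference of two tail probabilities, each monotone in $a$. Its total variation is therefore at most 2. Bounding each supremum by its value at $a'$ plus the integral of the absolute derivative gives (14).

For (d), $s\ge1$ implies $P_\tau^a(\tau-k)\le e^{-Ak}s[\tau-k]$. The average in question is at most $e^h\sum_{k>D}e^{-Ak}\le1/(e^{a_0}-1)$. □

We cover $[a_0,a_0h^{3/5}]$ by three *bands* $[A,Ah^{1/5}]$, with $A\in\{a_0,a_0h^{1/5},a_0h^{2/5}\}$. For a given band, put $\ell=\lceil h^{3/5}/A\rceil$ and $D=\lceil h/A\rceil$. Then

$$D/\ell=O(h^{2/5}),\qquad\sqrt{\ell Ah^{1/5}}=O(h^{2/5}).\tag{15}$$

Repeating the period if necessary, assume that $\ell$ divides $T$, and cut time into blocks of $\ell$ slots. Call a block *$a$-fresh* if it contains a slot $t$ with $m^a[t-1]\le\ell$. Let $\varphi(a)$ be the fraction of blocks that are $a$-fresh. By Lemma 5(a), $\varphi$ is nondecreasing.

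The next lemma contains the main trade-off. A large average of $S_J$ requires many fresh blocks, but $S_J$ is small just after a fresh block.

**Lemma 6.** *There is a constant $C$ such that, if all flows in $J$ have $a_i\in[a',a'']$ and this interval lies in one band, then*

*(i) $\langle S_J\rangle\le Ch^{2/5}+2\sqrt{h\,\varphi(a'')}$;*

*(ii) $S_J[\tau]\le Ch^{2/5}$ on a fraction at least $\varphi(a')$ of the slots.*

*Proof.* For (ii), let $\tau$ lie in the block following an $a'$-fresh block. Then $m^{a'}[\tau]\le3\ell$ by Lemma 5(a). Apply (14) with $I=(-\infty,\tau]$. The Cauchy–Schwarz inequality gives $S_J[\tau]\le3+\sqrt{3\ell(a''-a')}$, and (15) applies.

For (i), we cover the slots $t$ in (12) by four sets.

1) *Slots before $\tau-D$.* Their average contribution is $O(1)$, by Lemma 5(d).

2) *Slots in the block containing $\tau$.* They contribute at most $3+\sqrt{\ell(a''-a')}$, by Lemma 5(c).

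3) *Slots of $[\tau-D,\tau]$ in blocks that are not $a''$-fresh.* Such slots have $m^{a''}[t-1]>\ell$. By Lemma 5(b), the sum of $\eta^{a''}[t]$ over the non-fresh blocks of one period is at most $T/\ell$. Each slot is counted for $D+1$ values of $\tau$, so the average contribution is at most $(D+1)/\ell$.

4) *The $a''$-fresh blocks that end before $\tau$ and meet $[\tau-D,\tau]$.* There are at most $D/\ell+1$ of them. We apply (14) to each, and the constant terms total at most $3(D/\ell+1)$.

By (15), all contributions so far are $O(h^{2/5})$. It remains to bound the integrals from the fourth set. Let $e_I$ be the last slot of block $I$, and put $\Lambda_I(a)=\sum_{\tau>e_I}P_\tau^a(I)$. By periodicity, the average over $\tau$ of these integrals is at most

$$\frac1T\sum_I\int_{a'}^{a''}\Lambda_I(a)\sigma_I(a)\,da,\tag{16}$$

where $I$ runs over the $\varphi(a'')T/\ell$ fresh blocks of one period.

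Any numbers $p_1,p_2,\ldots\in[0,1]$ satisfy

$$\Big(\sum_kp_k\Big)^2\le2\sum_kp_k\sum_{j\le k}p_j\le2\sum_kkp_k.$$

Using periodicity again, we get

$$\sum_I\Lambda_I(a)^2\le2\sum_I\sum_{\tau>e_I}(\tau-e_I)P_\tau^a(I)\le2T\langle m^a\rangle.$$

Hence $\sum_I\int\Lambda_I^2\le4Th$ by Lemma 5(a), while $\sum_I\int\sigma_I^2\le\varphi(a'')T$ by Lemma 5(c). By Cauchy–Schwarz, (16) is at most $2\sqrt{h\varphi(a'')}$. □

*Proof of Theorem 2.* For the upper bound, first place all flows with $a_i>a_0h^{3/5}$ in one set $J$. This includes any flows with $\beta_i=0$. Lemma 5(d) with $A=a_0h^{3/5}$ gives

$$\mathrm{GM}(S_J)\le\langle S_J\rangle\le\lceil h/A\rceil+O(1)=O(h^{2/5}).$$

Assign each remaining flow to a band containing it, and divide each band into the sets

$$J_0=\{i:\varphi(a_i)\ln h\le1\},\qquad J_g=\{i:2^{g-1}<\varphi(a_i)\ln h\le2^g\},\quad g\ge1.$$

Let $V_g=3\cdot2^{g/2}\sqrt{h/\ln h}$. For large $h$, we have $Ch^{2/5}\le h^{-1/12}V_g$ for all $g$. Apply Lemma 6 to each nonempty $J_g$, with $a'$ and $a''$ its smallest and largest $a_i$.

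Part (i) gives $\langle S_{J_g}\rangle\le V_g$, and in particular $\mathrm{GM}(S_{J_0})\le V_0$. For $g\ge1$, part (ii) gives $\ln(S_{J_g}/V_g)\le-\frac1{12}\ln h$ on a fraction at least $2^{g-1}/\ln h$ of the slots. Using $\ln z\le z$ on the other slots,

$$\big\langle\ln(S_{J_g}/V_g)\big\rangle\le1-2^{g-1}/12.$$

The series $\sum_g2^{g/2}e^{-2^{g-1}/12}$ converges. The right side of (13) is therefore $O(\sqrt{h/\ln h})$.

For the lower bound, fix $\Delta>0$ with $e^{-a_0-\Delta}\in B$. For $n\ge8$, set

$$\delta=\Delta/n,\qquad d=\lceil1/\delta\rceil,\qquad T=\lceil nd\ln n\rceil,\qquad H=\frac{e^{(a_0+\Delta)T}}{1-e^{-a_0}}.$$

Take $n$ equally weighted flows with $a_i=a_0+i\delta$. In each period, the secondary capacity is zero except for the bursts

$$c[jd]=H\exp(-a_0jd-\delta dj^2/2),\qquad j=1,\dots,n.$$

For $nd\le\tau\le T$, burst $j$ and its periodic copies contribute

$$X_{ij}=\frac{1-\beta_i}{1-\beta_i^T}\,He^{-a_i\tau}\exp\Big(\frac{\delta d}2\big(i^2-(i-j)^2\big)\Big)$$

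to $K_ic[\tau]$. The choice of $H$ gives $X_{ii}\ge1$, and $\delta d\ge1$ gives $X_{ij}\le e^{-(i-j)^2/2}X_{ii}$. Since $\sum_{k\in\mathbb Z}e^{-k^2/2}<3$, we have $K_is[\tau]\le4X_{ii}$ on these slots.

Give flow $i$ the rate $s/(2n)$ plus half of burst $i$. This allocation is feasible. The ratio $K_iu_i/K_is$ is always at least $1/(2n)$, and it is at least $1/8$ on a fraction at least $1-1/\ln n$ of the slots. Its reward therefore exceeds that of FS(1) by at least

$$\Big(1-\frac1{\ln n}\Big)\ln\frac n8-\frac{\ln2}{\ln n}=\ln n-O(1).$$

By Lemma 3, every blind scheduler does no better than FS(1) for some permutation of the discount factors. Finally, $\max_tc[t]\le H$ and $\ln H=O(n^2\ln n)$. We can thus take $n$ of order $\sqrt{\ln\mu/\ln\ln\mu}$ while keeping $H\le\mu$. □

## VII. Gain under Other Fairness Criteria

We now take $p_c=0$, equal weights, and $U(r)=r^\rho/\rho$, where $\rho=1-\alpha$, $\alpha>0$ and $\alpha\ne1$. Expressed in units of rate, the reward is

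$$W=\Big(\frac1N\sum_i\big\langle(K_iu_i)^\rho\big\rangle\Big)^{1/\rho}.$$

Define $\Gamma_\alpha(\mu)$ as in (5), with $B=[0,1)$ and with $W(\text{OPT})/\mathbb E\,W(\text{ALG})$ in place of the exponential.

**Theorem 3.** *In this setting, for fixed $\alpha$ and $\mu\to\infty$,*

$$\Gamma_\alpha(\mu)=\begin{cases}\Theta(\mu^{1-\alpha})&\text{if }0<\alpha<1,\\\Theta(\mu^{1-1/\alpha})&\text{if }\alpha>1.\end{cases}\tag{17}$$

*FS(1) achieves these orders.*

Proportional fairness is therefore the only criterion with $0<\alpha<\infty$ for which the gain is subpolynomial. For $\alpha=1/2$, a value used in the simulations of [1], the worst-case gain has order $\sqrt\mu$.

*Proof.* Let $S=1+\mu$, $s=1+c$ and $\|v\|=\langle v^\rho\rangle^{1/\rho}$. This power mean is monotone, concave and homogeneous, and hence superadditive. By Lemma 1, $\|K_\beta v\|$ is nondecreasing in $\beta$.

Order the flows by increasing $\beta_i$. For an optimal allocation, put $e_i=\|K_iu_i\|$ and $z_i=\|K_is\|\in[1,S]$. Then

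$$e_1+\dots+e_i\le\sum_{k\le i}\|K_iu_k\|\le z_i,\qquad\text{so}\qquad\sum_ie_iz_i^{-\alpha}\le\int_0^S\max(r,1)^{-\alpha}dr=:I_\alpha.$$

Let $Z=\frac1N\sum_iz_i^\rho$, and let $\gamma=W(\text{OPT})/W(\text{FS}(1))$. This is the ratio of the power means of $(Ne_i)$ and $(z_i)$. Bounding the first by the tangent plane at $(z_i)$ gives $\gamma\le I_\alpha/Z$.

If $\alpha<1$, then $Z\ge1$ and $I_\alpha\le S^\rho/\rho$, which gives the upper bound. If $\alpha>1$, then $I_\alpha\le\alpha/(\alpha-1)$. The power mean of $(Ne_i)$ is at most $\sum_ie_i\le S$, so also $\gamma^{\alpha-1}\le S^{\alpha-1}Z$. Multiplying the two bounds on $\gamma$ gives $\gamma^\alpha\le\frac\alpha{\alpha-1}S^{\alpha-1}$.

For the lower bound, let $c$ be a spike train of period $M$ and mean $\mu$. A fraction $\omega$ of the flows has $\beta=1-M^{-2}$, and the rest have discount factor 0. Since $W$ is concave, a randomized scheduler may be replaced by its mean allocation. By Lemma 3, it then suffices to compare with FS(1).

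Let the first class share $c$, and let the second share the cellular link. As $M\to\infty$, we have $\langle s^\rho\rangle\to1$, and Lemma 4 gives $K_\beta c\to\mu$ uniformly. Therefore

$$\Gamma_\alpha(\mu)\ge\left(\frac{\omega^\alpha\mu^\rho+(1-\omega)^\alpha}{\omega S^\rho+1-\omega}\right)^{1/\rho}$$

for all rational $\omega\in(0,1)$, and by continuity for all $\omega\in(0,1)$. For $\alpha<1$, the choice $\omega=S^{-\rho}$ gives at least $2^{-1/\rho}\mu S^{-\alpha}$. For $\alpha>1$ and $\mu>1$, the choice $1-\omega=\mu^{\rho/\alpha}$ gives at least $2^{1/\rho}\mu^{1-1/\alpha}$. □

## VIII. Conclusion

We have measured the worst-case value of knowing the flows' delay tolerances in the two-interface DRUM model. Under proportional fairness it is given exactly by (6), and fixed sharing is a minimax-optimal blind scheduler. Confining the discount factors to a fixed range reduces the growth from $\ln\mu$ to $\sqrt{\ln\mu/\ln\ln\mu}$. In the setting of Theorem 3, the other $\alpha$-fair criteria give polynomial growth.

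Two questions remain open: 1. How does the gain interpolate between Theorems 1 and 2 when $\beta_{\max}$ approaches 1 as $\mu$ grows? 2. Our benchmark is the offline optimum. How much of the gain can a scheduler guarantee if it knows the discount factors but has no predictions?
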